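# Influence Functionals of Semi-Supervised Estimators in Bayesian Networks of Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

An influence function prescribed at one distribution can be turned into a semi-supervised estimator. This paper treats an influence function prescribed as a functional of the joint distribution, when that distribution is known to factorize along a directed acyclic graph. The variables range over finite sets or cubes. The density is positive and is assumed only to be continuous, or Hölder of an order below an explicit threshold. The two sample sizes are proportional, and the parameter has a locally uniformly asymptotically linear supervised estimator.

We prove that a continuous influence functional has an estimator if and only if it is a gradient for an enlarged tangent space, which we read off the graph. The variance bound of this space is the exact minimax bound over small fixed neighborhoods, and one estimator attains it at every distribution. It can exceed the classical semiparametric bound by an arbitrary factor. For example, in this setting conditional independence of several views given the label can be exploited fully if the label is discrete, and not at all if it is continuous.

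## 1 Semi-Supervised Learning under a Graphical Assumption

Let $G$ be a directed acyclic graph with finite vertex set $V=\Delta\cup\Gamma$. A *discrete* vertex $v\in\Delta$ carries a variable $z_v$ in a finite set $\mathcal Z_v$ with at least two points. A *continuous* vertex $v\in\Gamma$ carries a variable in $\mathcal Z_v=[0,1]^{d_v}$. Let $\mu_v$ be counting or Lebesgue measure accordingly, and let $\mu=\prod_v\mu_v$.

We split the coordinates of $z=(z_v)_{v\in V}$ in any fixed way into a covariate $x$ and a label $y$. The data are two independent samples:

$$z_1,\dots,z_n\sim p(x,y)\ \text{ i.i.d.},\qquad x_1',\dots,x_{n'}'\sim p(x)\ \text{ i.i.d.},\qquad n/n'\to r\in(0,\infty).$$

The covariate may be empty, which gives the ordinary one-sample problem.

For $\beta\ge0$, let $\mathscr C^\beta$ be the closure of the smooth functions in the Hölder norm $\|\cdot\|_\beta$. Thus $\mathscr C^0$ is the space of continuous functions with the uniform norm. With $\mathrm{pa}(v)$ denoting the parents of $v$, the model is

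$$\mathscr M:=\Big\{p\in\mathscr C^\beta\ \Big|\ p>0,\ \ p(z)=\prod_{v\in V}q_v(z_v\mid z_{\mathrm{pa}(v)})\text{ for conditional densities }q_v\Big\}.$$

A complete graph imposes no restriction. The graph $x_1\leftarrow y\to x_2$ is the independence assumption of co-training (Blum and Mitchell, 1998). The task is to estimate a real parameter $\psi(p)$, such as a coefficient of a possibly misspecified model for $p(y\mid x)$.

## 2 Notations

**Graph.** An edge is *continuous* if it starts at a continuous vertex. For $S\subset V$ we use the following terms.

- $\bar S$ is $S$ together with all parents of its members.
- A *sink* of $S$ is a vertex of $S$ with no child in $S$.
- A nonempty $S$ is *linked* if it is connected by the continuous edges inside $S$, directions being ignored. Singletons are linked.
- The *components* of $S$ are its maximal linked subsets.

Let $m$ be the largest size of a linked set. Let $d_*$ be the least $d_v$ among continuous vertices that have a child. If there is no such vertex, put $d_*=\infty$ and read $k^{-d_*}$ as $0$.

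**Functions.** We write $p_B$ for the marginal density of $z_B$, and $q_S:=\prod_{v\in S}q_v$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\perp$ refer to $L^2(p)$, whose norm is equivalent to that of $L^2(\mu)$. The mean-zero subspace is $L^2_0(p)$. Put

$$E_vf:=\int f\,q_v\,d\mu_v,\qquad \mathcal H_S:=\{h\in L^2\mid h\text{ is a function of }z_{\bar S},\ E_vh=0\text{ for every sink }v\text{ of }S\}.$$

For nonempty $S$ we have $\mathcal H_S\subset L_0^2(p)$, as one sees by integrating out the last vertex of $S$ in a topological order. Define

$$\mathcal T_p:=\sum_{v\in V}\mathcal H_{\{v\}},\qquad \mathcal T_p^*:=\sum_{S\text{ linked}}\mathcal H_S .$$

The first is the classical tangent space of $\mathscr M$. We call the second the *enlarged tangent space*.

**Pairs.** A *pair* is $\phi=(\phi_1(z),\phi_2(x))$ with both entries in $L_0^2(p)$. We put $\|\phi\|^2:=\|\phi_1\|^2+\|\phi_2\|^2$ and

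$$\Lambda_n(\phi):=\frac1{\sqrt n}\sum_{i=1}^n\phi_1(z_i)+\frac1{\sqrt{n'}}\sum_{j=1}^{n'}\phi_2(x_j'),\qquad \phi^\circ:=\phi_1+\frac{\phi_2}{\sqrt r},\qquad As:=\Big(s,\frac{E_p[s\mid x]}{\sqrt r}\Big).$$

Then $\langle\phi,As\rangle=\langle\phi^\circ,s\rangle$ for $s\in L_0^2(p)$.

**Topology.** The notation $p_n\to p$ means uniform convergence within $\mathscr M$. The words *neighborhood* and *residual* refer to $\|\cdot\|_\beta$. A residual set is one that contains a countable intersection of dense open sets. Such a set is dense, because $\mathscr M$ is relatively closed in an open subset of a Banach space.

## 3 Background

Consider a supervised estimator that solves $\sum_iu(z_i;\alpha)=0$, and let $\psi=c^T\alpha$. Its influence function is $\varphi_p=c^TJ^{-1}u$, where $J=-E_p[\partial u/\partial\alpha^T]$. Kawakita and Kanamori (2013) and Kawakita and Takeuchi (2014) lowered its variance by weighting with an estimated density ratio.

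The sequel to that work is our starting point, and we call it the *source paper*. For an unrestricted distribution, it shows that the influence functions of regular estimators satisfy $\phi^\circ=\varphi_p$. It finds the least variance

$$\|\varphi_p\|^2-\frac1{1+r}\,\|E_p[\varphi_p\mid x]\|^2, \tag{1}$$

and it builds estimating equations for an influence function given at one distribution. It leaves open the case of an influence function given as a functional of $p$. Xu, Witten and Shojaie (2025) extend (1) to general parameters and attain it under a smoothness condition.

Under a graphical assumption, the classical theory (Bickel et al., 1993; Tsiatis, 2006) relaxes $\phi^\circ=\varphi_p$ to

$$\phi_p^\circ-\varphi_p\perp\mathcal T_p. \tag{2}$$

Efficiency calculations for Bayesian networks rest on the space $\mathcal T_p$ (Rotnitzky and Smucler, 2020; Guo, Perković and Rotnitzky, 2023).

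It is known that such calculations can mislead without smoothness. Ritov and Bickel (1990) and Robins and Ritov (1997) gave parameters with a finite information bound and no $\sqrt n$-consistent estimator. Shah and Peters (2020) showed that independence given a continuous variable has no nontrivial test of uniformly valid level. These are the closest negative results that we know. They do not determine the best variance when $\sqrt n$-consistent estimators exist. We therefore ask:

- Which functionals $p\mapsto\phi_p$ satisfying (2) belong to an estimator?
- What is the least variance that can really be attained?

### 3.1 Problem formulation

**Definition 1 (influence functional).** An *influence functional* assigns a pair $\phi_p$ to each $p\in\mathscr M$. It is *continuous* if $p_n\to p$ implies $\phi_{p_n}\to\phi_p$ in $L^2(\mu)$. An estimator $T_n$ *has* the influence functional $\phi$ if, under every $p\in\mathscr M$,

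$$\sqrt n\,(T_n-\psi(p))=\Lambda_n(\phi_p)+o_P(1).$$

It has $\phi$ *locally uniformly* if this also holds with $p_n$ in place of $p$, under $p_n$, whenever $p_n\to p$.

If $T_n$ has a continuous $\phi$ locally uniformly, Lindeberg's theorem gives

$$\sqrt n\,(T_n-\psi(p_n))\Rightarrow N(0,\|\phi_p\|^2)\quad\text{under every sequence }p_n\to p. \tag{3}$$

This is a strong form of regularity. The next two assumptions hold throughout the paper.

**Assumption 1 (low smoothness).** $0\le\beta<d_*/(4m)$.

**Assumption 2 (supervised estimator).** We have $\psi(p_n)\to\psi(p)$ whenever $p_n\to p$, and some estimator $\hat\psi_n$ has a continuous influence functional $(\varphi_p,0)$ locally uniformly.

Assumption 1 always allows $\beta=0$. It allows many derivatives if the continuous parents have high dimension.

Assumption 2 holds for smooth functions of finitely many moments of continuous functions. By the usual Taylor expansion, it also holds for the estimating equation above if $u$ and $\partial u/\partial\alpha^T$ are jointly continuous, $\alpha$ ranges over a compact set, and every $p\in\mathscr M$ gives a unique root, which is interior and has nonsingular $J$.

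Under these assumptions, we show that (2) has to be replaced by

$$\phi_p^\circ-\varphi_p\perp\mathcal T_p^*. \tag{4}$$

Theorem 10 states that a continuous influence functional has an estimator exactly when (4) holds everywhere. Theorem 11 gives the resulting variance bound for arbitrary estimators and attains it. Corollary 12 identifies the graphs for which the classical bound survives.

The reason for (4) is that a continuous variable can pass information to its children through fine oscillations, which no sample resolves. It then acts like a hidden variable. Accordingly, we borrow two ideas from hidden-variable models. One is the recursive factorization of Tian and Pearl (2002), developed into the nested Markov model by Richardson et al. (2023). The other is the use of product perturbations, with which Evans (2018) found the dimension of discrete hidden-variable models. Mixtures over random signs are a standard device for lower bounds (see Robins et al., 2009). We prove everything that we need from these sources.

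### 3.2 A necessary condition on influence functionals

Fix $p\in\mathscr M$. Call $h=\prod_{v\in S}h_v$ a *basic product* if

- $S$ is linked;
- each $h_v\in\mathscr C^\beta$ is a function of $(z_v,z_{\mathrm{pa}(v)})$;
- $E_vh_v=0$ whenever $v$ is discrete or is a sink of $S$.

Such an $h$ lies in $\mathcal H_S$. Let $\mathcal T_p^0$ be the linear span of the basic products.

**Lemma 2.** *The space $\mathcal T^0_p$ is dense in $\mathcal T_p^*$. If $s\in\mathcal T_p^*$ and $p_n\to p$, there are $s_n\in\mathcal T_{p_n}^*$ with $s_n\to s$ in $L^2(\mu)$.*

*Proof.* Let $S$ be linked, with set of sinks $H$. No sink is a parent of another, so the operators $E_v$, $v\in H$, commute. Hence $\Pi_S:=\prod_{v\in H}(I-E_v)$ is a bounded projection from the square-integrable functions of $z_{\bar S}$ onto $\mathcal H_S$. It depends continuously on $p$ in operator norm, which gives the second claim.

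Products of smooth functions $g_u(z_u)$ have dense span. Therefore so do their images in $\mathcal H_S$, namely

$$\prod_{v\in H}(g_v-E_vg_v)\prod_{u\in\bar S\setminus H}g_u. \tag{5}$$

For each discrete $v\in S\setminus H$, fix a value $z_v^0$ and put

$$c_v:=1\{z_v=z_v^0\}-q_v(z_v^0\mid z_{\mathrm{pa}(v)}).$$

Then $E_vc_v=0$, and $c_v$ vanishes nowhere. The product $c$ of these functions does not involve $z_H$. So multiplication by $c$ is an isomorphism of $\mathcal H_S$.

It remains to see that $c$ times (5) is a basic product. Assign $c_v$, or $g_v-E_vg_v$, to its own vertex $v$. Every $u\in\bar S\setminus H$ has a child in $S$, and we assign $g_u$ to one such child. Multiplication by a function of the parents preserves the condition $E_vh_v=0$. $\square$

The next lemma produces any direction in $\mathcal T_p^0$ as an average of members of the model. We write $\mathbb E$ for expectation over the auxiliary randomness.

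**Lemma 3 (hidden perturbation).** *Let $s\in\mathcal T_p^0$. There are constants $C$ and $t_0>0$ with the following property. For $|t|\le t_0$ there is a density $\bar p_t=p\,(1+ts+O(t^2))$, with remainder uniform in $z$. For every integer $k\ge1$ there is a random $\tilde p=\tilde p_{t,k}\in\mathscr M$, taking finitely many values, such that:*

1. *$\|\tilde p-p\|_\beta\le C|t|^{1/m}k^\beta$ whenever $|t|^{1/m}k^\beta\le1$.*
2. *$\mathbb E\big(\int g\,(\tilde p-\bar p_t)\,d\mu\big)^2\le Ck^{-d_*}\|g\|^2$ for all $g\in L^2$.*
3. *For every $N$, the total variation distance between $\mathbb E\,\tilde p^{\otimes N}$ and $\bar p_t^{\otimes N}$ is at most $C(N^2k^{-d_*}+Nk^{-d_*/2})$.*

*Proof.* Write $s=\sum_jh^j$ with basic products $h^j=\prod_{v\in S_j}h_v^j$.

*Construction.* Take a smooth $b$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}b(\cdot-i)^2=1$. For each $j$ and each continuous edge $e=(u\to v)$ inside $S_j$, define a random field

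$$\rho_{j,e}(z_u):=\sum_{i\in\mathbb Z^{d_u}}\omega_{j,e,i}\prod_{l=1}^{d_u}b(kz_{u,l}-i_l),$$

where all the $\omega_{j,e,i}$ are independent uniform signs. The fields are independent and uniformly bounded. At every point, each has mean $0$ and variance $1$.

Call $z$ and $z'$ *close* if $|z_u-z_u'|_\infty<2/k$ for some continuous vertex $u$ that has a child. Points that are not close involve disjoint sets of signs. For each $z$, the points close to $z$ form a set of measure at most $Ck^{-d_*}$.

Choose numbers $\epsilon_{j,v}$ with $|\epsilon_{j,v}|=|t|^{1/|S_j|}$ and $\prod_{v\in S_j}\epsilon_{j,v}=t$. Put

$$a_v:=\sum_{j:\,v\in S_j}\epsilon_{j,v}\,h_v^j\prod_{e\ni v}\rho_{j,e},$$

where $e$ runs over the continuous edges inside $S_j$ that start or end at $v$. This is a function of $(z_v,z_{\mathrm{pa}(v)})$. For small $t_0\le1$ we have $|a_v|\le1/4$. Define

$$\tilde p:=\prod_vq_v\,(1+a_v-E_va_v),\qquad p^\dagger:=\prod_vq_v\,(1+a_v),\qquad\bar p_t:=\mathbb E\,p^\dagger .$$

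The factors of $\tilde p$ are positive conditional densities, so $\tilde p\in\mathscr M$. A product of fields is a function of $kz$ with bounded derivatives of every order. Hence $\|a_v\|_\beta\le C|t|^{1/m}k^\beta$. Multiplication and $E_v$ are bounded operations on $\mathscr C^\beta$, and claim 1 follows.

*The average.* Expand $\prod_v(1+a_v)$. Each term assigns at most one index $j$ to each vertex. Let $R_j\subset S_j$ be the vertices that receive $j$. The field $\rho_{j,e}$ occurs once for each end of $e$ in $R_j$. So the term has expectation zero if some continuous edge inside $S_j$ has exactly one end in $R_j$.

As $S_j$ is linked, only the terms with $R_j\in\{\emptyset,S_j\}$ for all $j$ remain. Therefore

$$\bar p_t=p\sum_It^{|I|}\prod_{j\in I}h^j,$$

where $I$ runs over the index sets whose $S_j$ are pairwise disjoint. This does not depend on $k$, and it equals $p\,(1+ts+O(t^2))$.

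*Claim 2.* Consider the $j$-th term of $E_va_v$. If $v$ is discrete or a sink of $S_j$, its fields involve only the parents of $v$, so the term is zero. Otherwise the integrand contains a field $\rho_{j,e}(z_v)$ that is independent of its other factors. The values of this field at distance at least $2/k$ are uncorrelated. So the term has second moment at most $Ck^{-d_*}$. It follows that

$$\sup_z\mathbb E\big(\tilde p(z)-p^\dagger(z)\big)^2\le Ck^{-d_*}. \tag{6}$$

The covariance of $p^\dagger(z)$ and $p^\dagger(z')$ is bounded, and it vanishes unless the two points are close. Using $2|g(z)g(z')|\le g(z)^2+g(z')^2$, we find that $\int gp^\dagger d\mu$ has variance at most $Ck^{-d_*}\|g\|^2$. Together with (6), this proves claim 2. Taking $g=1$ and $k\to\infty$ shows that the positive function $\bar p_t$ is a density.

*Claim 3.* Let $B$ be the set of $N$-tuples that contain no close pair. On $B$, independence gives $\bar p_t^{\otimes N}=\mathbb E\,(p^\dagger)^{\otimes N}$. Hence the total variation distance is

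$$\int\big(\mathbb E\,\tilde p^{\otimes N}-\bar p_t^{\otimes N}\big)_+\le\mathbb E\int_{B^c}\tilde p^{\otimes N}+\mathbb E\int\big(\tilde p^{\otimes N}-(p^\dagger)^{\otimes N}\big)_+ .$$

Since $\tilde p$ is a uniformly bounded density, a union bound over pairs shows that the first term is at most $CN^2k^{-d_*}$. The integral in the second term is at most

$$1-\Big(\int\min(\tilde p,p^\dagger)\,d\mu\Big)^N\le N\int|\tilde p-p^\dagger|\,d\mu .$$

Now apply (6). $\square$

**Lemma 4 (local alternatives).** *Let $s\in\mathcal T_p^0$ and $\tau\in\mathbb R$. Let $P_{n,\tau}$ be the law of the two samples under $\bar p_{\tau/\sqrt n}$. Then, under $p$,*

$$\log\frac{dP_{n,\tau}}{dP_{n,0}}=\tau\Lambda_n(As)-\frac{\tau^2}2\|As\|^2+o_P(1). \tag{7}$$

*Moreover, there are finitely valued random densities $\tilde p_n\in\mathscr M$ such that:*

1. *The largest value of $\|\tilde p_n-p\|_\beta$ tends to $0$.*
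2. *If we draw $\tilde p_n$ and then sample from it, the total variation distance between the law of the data and $P_{n,\tau}$ tends to $0$.*
3. *$\sqrt n\,(\psi(\tilde p_n)-\psi(p))\to\tau\langle\varphi_p,s\rangle$ in probability.*

*Proof.* The joint and marginal likelihood ratios of $\bar p_t$ are $1+ts+O(t^2)$ and $1+tE_p[s\mid x]+O(t^2)$. The remainders are uniform and have mean zero. Expanding the logarithms gives (7).

By Assumption 1 there is $\gamma>0$ with $\gamma d_*>2$ and $\gamma\beta<1/(2m)$. Apply Lemma 3 with $t=\tau/\sqrt n$, $k=\lceil n^\gamma\rceil$ and $N=n+n'$. This gives claims 1 and 2, since the data are a function of $N$ complete observations.

For claim 3 we work under the two-stage sampling of claim 2. By claim 1, a limit statement that holds along every sequence $p_n\to p$ holds uniformly over the values of $\tilde p_n$. Assumption 2 therefore gives

$$\sqrt n\,(\hat\psi_n-\psi(\tilde p_n))=\frac1{\sqrt n}\sum_{i=1}^n\Big(\varphi_p(z_i)-\int\varphi_p\,\tilde p_n\,d\mu\Big)+o_P(1).$$

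Here we have replaced $\varphi_{\tilde p_n}$ by the recentered $\varphi_p$. Given $\tilde p_n$, their difference has mean zero and a variance that tends to zero.

By (7) and claim 2, the law of the data is contiguous to $P_{n,0}$. So we also have

$$\sqrt n\,(\hat\psi_n-\psi(p))=\frac1{\sqrt n}\sum_{i=1}^n\varphi_p(z_i)+o_P(1).$$

Subtraction yields $\sqrt n\,(\psi(\tilde p_n)-\psi(p))=\sqrt n\int\varphi_p\tilde p_n\,d\mu+o_P(1)$. By claim 2 of Lemma 3, we may replace $\tilde p_n$ by $\bar p_{\tau/\sqrt n}$ in this integral. The limit is $\tau\langle\varphi_p,s\rangle$. $\square$

The next theorem assumes no regularity or uniformity of the estimator.

**Theorem 5.** *Under Assumptions 1 and 2, if an estimator has the influence functional $\phi$, then (4) holds for all $p$ in a residual subset of $\mathscr M$. If $\phi$ is continuous, then (4) holds for every $p\in\mathscr M$.*

*Proof.* Let $f_n(p)$ be the law of $\sqrt n\,(T_n-\psi(p))$ under $p$, and let $\varrho$ metrize weak convergence. Each $f_n$ is continuous, and $f_n(p)\to f(p):=N(0,\|\phi_p\|^2)$ for every $p$.

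We use Osgood's category argument. For each $j$, the closed sets

$$F_{j,N}:=\{p\mid\varrho(f_n(p),f_N(p))\le1/j\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$

cover $\mathscr M$. By Baire's theorem, the union $O_j$ of their interiors is dense. Fix $p$ in the residual set $\bigcap_jO_j$, and suppose that $\|p_n-p\|_\beta\to0$. Given $j$, choose $N$ such that $p$ is interior to $F_{j,N}$. For large $n$,

$$\varrho(f_n(p_n),f(p))\le\frac2j+\varrho(f_N(p_n),f_N(p)).$$

Thus $f_n(p_n)\to f(p)$.

Now take $s\in\mathcal T_p^0$ and apply Lemma 4 with $\tau=1$. Under the two-stage sampling, $\sqrt n\,(T_n-\psi(\tilde p_n))\Rightarrow f(p)$. Claims 2 and 3 then show that, under $P_{n,1}$,

$$\sqrt n\,(T_n-\psi(p))\Rightarrow N(\langle\varphi_p,s\rangle,\|\phi_p\|^2).$$

On the other hand, (7) and Le Cam's third lemma show that the mean of this limit is $\langle\phi_p,As\rangle=\langle\phi_p^\circ,s\rangle$. So $\phi_p^\circ-\varphi_p\perp\mathcal T_p^0$, and Lemma 2 gives (4).

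Finally, let $\phi$ be continuous, let $p$ be arbitrary and let $s\in\mathcal T_p^*$. Take $p_n\to p$ in the residual set, and take $s_n$ from Lemma 2. Passing to the limit in $\int(\phi_{p_n}^\circ-\varphi_{p_n})\,s_n\,p_n\,d\mu=0$ gives (4) at $p$. $\square$

### 3.3 Decomposition into hidden directions and moment restrictions

For the converse, we show that the directions orthogonal to $\mathcal T_p^*$ are generated by restrictions that can be evaluated without smoothing.

**Definition 6 (moment restriction).** A *moment restriction* is a functional

$$F(P)=f\Big(P_\Delta,\int g_1\,dP,\dots,\int g_l\,dP\Big)$$

that vanishes on $\mathscr M$. Here $P_\Delta$ is the vector of probabilities of the values of $z_\Delta$, the $g_i$ are continuous, and $f$ is smooth on $(0,\infty)^{\mathcal Z_\Delta}\times\mathbb R^l$.

The chain rule gives the gradient $\dot F_P$, which is a centered linear combination of the $g_i$ and the indicators of the values of $z_\Delta$. For $s\in L_0^2(p)$,

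$$\frac d{dt}F(p(1+ts))\Big|_{t=0}=\langle\dot F_p,s\rangle .$$

Let $\mathcal N_p$ be the linear space of all these gradients at $p$.

Call a set *reachable* if it can be obtained from $V$ by repeatedly deleting a sink or passing to a component. Both operations preserve the property that a set contains all continuous parents of its members. So for reachable $S$, the kernel $q_S$ is a function of $z_{\Delta\cup S}$. The empty set is reachable.

**Lemma 7.** *For each reachable $S$ there is a square matrix $W_S(\pi)$, indexed by $\mathcal Z_\Delta$ and smooth in $\pi\in(0,\infty)^{\mathcal Z_\Delta}$, such that*

$$q_S=W_S(p_\Delta)\,p_{\Delta\cup S}\qquad\text{for all }p\in\mathscr M .$$

*The matrix acts on the argument $z_\Delta$. Its entries are nonnegative, and it has no zero row.*

*Proof.* Take $W_V=I$, and argue by induction along one fixed sequence of operations leading to the given set.

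If $v$ is a sink of $S$, then $q_{S\setminus v}=\int q_S\,d\mu_v$. For continuous $v$ we keep the matrix. For discrete $v$ we sum its rows over $z_v$.

Now let $D$ be a component of $S$, and put $D':=S\setminus D$. Write $\pi_R:=\int q_R\,d\mu_{R\cap\Gamma}$. The kernels $q_D$ and $q_{D'}$ share no continuous variable. Hence

$$q_D=\frac1{\pi_{D'}}\int q_S\,d\mu_{D'\cap\Gamma}=\frac1{\pi_{D'}}\,W_S(p_\Delta)\,p_{\Delta\cup D}.$$

It remains to express $\pi_{D'}$ through $p_\Delta$. List $S$ in topological order as $v_1,v_2,\dots$, and put $S_i:=\{v_1,\dots,v_i\}$. The absence of shared continuous variables also gives $\pi_{S_i}=\pi_{S_i\cap D}\,\pi_{S_i\cap D'}$. Therefore the following product telescopes:

$$\prod_{i:\,v_i\in D'}\frac{\pi_{S_i}}{\pi_{S_{i-1}}}=\pi_{D'} .$$

Each $\pi_{S_i}$ is the sum of $\pi_S=W_S(p_\Delta)\,p_\Delta$ over the discrete variables in $S\setminus S_i$. These formulas define $\pi_{D'}$ as a positive smooth function of $p_\Delta$ on the whole positive orthant. Dividing the rows of $W_S$ by it gives $W_D$. $\square$

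Call a family $(s_S)$ of functions in $L^2$, indexed by the reachable sets, *compatible* if

- **(C0)** $s_\emptyset=0$, and $s_S$ is a function of $z_{\bar S}$;
- **(C1)** $E_vs_S=s_{S\setminus v}$ for every sink $v$ of $S$;
- **(C2)** $s_S=\sum_Ds_D$, the sum being over the components of $S$.

**Lemma 8.** *If $(s_S)$ is compatible, then $s_V\in\mathcal T_p^*$.*

*Proof.* List the reachable sets in order of nondecreasing size, and let $S$ be the first one with $h:=s_S\ne0$. By (C0) and (C2), $S$ is linked. By (C0) and (C1), $h\in\mathcal H_S$.

We claim that the family $h_R:=h\,1\{S\subset R\}$ is compatible. Condition (C0) is clear. Condition (C2) holds because a linked subset of $R$ lies in exactly one component of $R$.

For (C1), let $v$ be a sink of $R$. If $S\not\subset R$, both sides vanish, so suppose that $S\subset R$. If $v\in S$, then $v$ is a sink of $S$, and $E_vh=0=h_{R\setminus v}$. If $v\notin S$, then $v\notin\bar S$, and $E_vh=h=h_{R\setminus v}$.

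Subtracting this family removes the entry at $S$ and leaves the earlier entries zero. After finitely many steps all entries vanish. Hence $s_V$ is the sum of the subtracted functions $h$. $\square$

**Theorem 9 (decomposition theorem).** *For every $p\in\mathscr M$, the space $\mathcal T_p^*$ is closed, and there is an orthogonal decomposition*

$$L_0^2(p)=\mathcal T_p^*\oplus\overline{\mathcal N_p}.$$

*Proof.* Let $F$ be a moment restriction and let $s\in\mathcal T_p^0$. In Lemma 3 we have $F(\tilde p_{t,k})=0$ for all $k$. Letting $k\to\infty$ and using claim 2 gives $F(\bar p_t)=0$. Differentiation at $t=0$ gives $\langle\dot F_p,s\rangle=0$. By Lemma 2, $\mathcal T_p^*\perp\mathcal N_p$.

Conversely, let $s\in L^2_0(p)$ be orthogonal to $\mathcal N_p$. For any $f\in L^2$ with positive marginal $f_\Delta$, define $Q_S[f]:=W_S(f_\Delta)f_{\Delta\cup S}$. On $\mathscr M$ we have $Q_S=q_S$. So the following identities hold on $\mathscr M$ for every reachable $S$:

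- $Q_\emptyset=1$, and $Q_S$ is unchanged when a coordinate in $\Delta\setminus\bar S$ is changed;
- $\int Q_S\,d\mu_v=Q_{S\setminus v}$ for every sink $v$ of $S$;
- $Q_S=\prod_DQ_D$, the product being over the components of $S$.

In any of these identities, fix the discrete arguments. Multiply by a product of continuous functions $g_u(z_u)$ of the continuous arguments, and integrate. The difference of the two sides is then a moment restriction. For the third identity this is so because distinct components involve disjoint continuous variables, so that the right side becomes a product of integrals.

The derivative of each of these restrictions along $p(1+ts)$ vanishes. Products $\prod_ug_u$ have dense span, so the differentiated identities hold almost everywhere. Put

$$s_S:=\frac1{q_S}\,\frac d{dt}Q_S[p(1+ts)]\Big|_{t=0}.$$

The differentiated identities are exactly (C0), (C1) and (C2). For (C1) we use $q_S=q_v\,q_{S\setminus v}$, where the last factor does not involve $z_v$. Since $s_V=s$, Lemma 8 gives $s\in\mathcal T_p^*$. Thus $\mathcal T_p^*$ is the orthogonal complement of $\mathcal N_p$. $\square$

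## 4 Construction of Estimators

We correct the supervised estimator by a moment restriction and by a difference between the two samples. The correction is selected on a small pilot sample. Sample splitting for this purpose is classical (see Klaassen, 1987), as is approximation by finitely many moment restrictions (Chamberlain, 1987).

**Theorem 10.** *Under Assumptions 1 and 2, the following are equivalent for a continuous influence functional $\phi$.*

1. *Some estimator has the influence functional $\phi$.*
2. *$\phi_p^\circ-\varphi_p\perp\mathcal T_p^*$ for every $p\in\mathscr M$.*
3. *Some estimator has the influence functional $\phi$ locally uniformly.*

*Proof.* Statement 3 implies statement 1, and Theorem 5 shows that 1 implies 2. Assume statement 2. Let $\mathcal B_p$ be the space of pairs $\chi$ with $\chi^\circ\perp\mathcal T_p^*$. Then $\chi_p:=\phi_p-(\varphi_p,0)$ lies in $\mathcal B_p$ and is continuous in $p$. In this proof $|\cdot|_2$ denotes the $L^2(\mu)$ norm of a pair.

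*Step 1: corrections.* Reserve the first $n_0=\lfloor\sqrt n\rfloor$ labeled observations as the pilot sample. Let $\mathbb P$ be the empirical distribution of the other labeled observations, and $\mathbb P'$ that of the unlabeled ones. Let $\Lambda_n'$ be $\Lambda_n$ with the pilot terms omitted.

For a moment restriction $F$ and a continuous function $a(x)$, define

$$U_n:=\sqrt n\Big(F(\mathbb P)+\int a\,d\mathbb P'-\int a\,d\mathbb P\Big),\qquad \chi_P^{F,a}:=\Big(\dot F_P-(a-E_Pa),\ \sqrt r\,(a-E_Pa)\Big).$$

A quantity evaluated at an empirical distribution with an empty discrete cell is set to zero. Let $\hat\chi^{F,a}$ be $\chi^{F,a}$ evaluated at the empirical distribution of the pilot sample.

Both $U_n$ and $\hat\chi^{F,a}$ depend smoothly on finitely many bounded moments, and $F(p)=0$. Taylor's formula and Chebyshev's inequality give

$$R_n^{F,a}(p):=\big|U_n-\Lambda_n'(\chi_p^{F,a})\big|+\big|\hat\chi^{F,a}-\chi_p^{F,a}\big|_2\to0 \tag{8}$$

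in probability. For each $K$, this is uniform over all $p\in\mathscr M$ with $\min p_\Delta\ge1/K$.

*Step 2: a countable list.* The pair $\chi_p^{F,a}$ is continuous in $p$, and $(\chi_p^{F,a})^\circ=\dot F_p$. By Theorem 9 these pairs lie in $\mathcal B_p$. They are also dense in it: given $\chi\in\mathcal B_p$, approximate $\chi^\circ$ by some $\dot F_p$, and $\chi_2/\sqrt r$ by some $a$.

For each $j$, the sets $\{p\mid|\chi_p^{F,a}-\chi_p|_2<1/j\}$ therefore cover $\mathscr M$. They are open in the uniform metric, which is separable. Taking countable subcovers gives one list of corrections, indexed by $l=1,2,\dots$, such that

$$\inf_l|\chi_p^l-\chi_p|_2=0\qquad\text{for every }p\in\mathscr M. \tag{9}$$

By (8), we can choose a deterministic sequence $K_n\to\infty$ that grows so slowly that

$$\sup_{p:\ \min p_\Delta\ge1/K_n}\ \sum_{l\le K_n}E_p\min\big(1,R_n^l(p)\big)\to0. \tag{10}$$

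*Step 3: selection.* Form a histogram from the pilot sample on a regular grid whose mesh tends to zero and which has $o(\sqrt{n_0})$ cells. Fix a sequence that is uniformly dense in $\mathscr M$. Among its first $n$ members, let $\hat p$ be the nearest to the histogram in the uniform norm. Define

$$\hat l:=\operatorname*{argmin}_{l\le K_n}|\hat\chi^l-\chi_{\hat p}|_2,\qquad T_n:=\hat\psi_n+\frac1{\sqrt n}\,U_n^{\hat l}.$$

Ties are broken by the smallest index.

*Step 4: expansion.* Let $p_n\to p$, and work under $p_n$. By Chebyshev's inequality and uniform continuity, the histogram converges uniformly to $p$ in probability, and so does $\hat p$. Hence $|\chi_{\hat p}-\chi_{p_n}|_2\to0$ in probability. Together with (10), this gives

$$|\chi_{p_n}^{\hat l}-\chi_{p_n}|_2\le\min_{l\le K_n}|\chi_{p_n}^l-\chi_{p_n}|_2+o_P(1).$$

The minimum tends to zero, by (9) and by continuity for each fixed $l$.

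The index $\hat l$ depends only on the pilot sample. Given that sample, $\Lambda_n'(\chi_{p_n}^{\hat l}-\chi_{p_n})$ has mean zero and variance $o_P(1)$. The pilot terms of $\Lambda_n(\chi_{p_n})$ have variance $O(n_0/n)$. Using (10) once more, we obtain

$$U_n^{\hat l}=\Lambda_n(\chi_{p_n})+o_P(1).$$

Adding the expansion of $\hat\psi_n$ from Assumption 2 proves statement 3. $\square$

**Remark (one fixed distribution).** At a single $p_0$ there is no such obstruction. Let $\phi$ be any pair that satisfies (2) at $p_0$, and let $(g_j)$ be dense in the unit ball of $\mathscr C^0$. Add $n^{-1/2}\Lambda_n(\phi-(\varphi_{p_0},0))$ to $\hat\psi_n$ on the event

$$\sum_j2^{-j}\Big|\frac1n\sum_{i=1}^ng_j(z_i)-E_{p_0}g_j\Big|\le n^{-1/4}.$$

The probability of this event tends to $1$ under $p_0$, and to $0$ under every other $p$. This is Hodges' device. The resulting estimator has influence function $\phi$ at $p_0$ and $(\varphi_p,0)$ elsewhere. So the first statement of Theorem 5 cannot be extended to every $p$. The gap between (2) and (4) appears only when the influence function is prescribed as a functional.

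## 5 The Efficient Influence Functional and Its Estimator

Define

$$\sigma_*^2(p):=\sup_{0\ne s\in\mathcal T_p^*}\frac{\langle\varphi_p,s\rangle^2}{\|s\|^2+r^{-1}\|E_p[s\mid x]\|^2}.$$

The classical semiparametric bound $\sigma^2(p)$ is the same supremum over $\mathcal T_p$. Thus $\sigma^2\le\sigma_*^2$.

The space $A\mathcal T_p^*$ is closed, because $\|As\|\ge\|s\|$. Its orthogonal complement among pairs is $\mathcal B_p$. Let $\phi_p^*$ be the projection of $(\varphi_p,0)$ onto $A\mathcal T_p^*$. It is the shortest pair that satisfies (4), and $\|\phi_p^*\|^2=\sigma_*^2(p)$.

For $M>0$ and an estimator $T_n$, put

$$\mathcal R_n^M(p):=E_p\min\{M,\ n(T_n-\psi(p))^2\},\qquad \mathcal R_*^M(p):=E\min\{M,\ \sigma_*^2(p)\,\xi^2\},\quad\xi\sim N(0,1).$$

**Theorem 11.** *Suppose that Assumptions 1 and 2 hold.*

1. *For every estimator, every $p\in\mathscr M$, every neighborhood $\mathscr U$ of $p$ in $\mathscr M$ and every $M$,*
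$$\liminf_n\ \sup_{p'\in\mathscr U}\mathcal R_n^M(p')\ge\mathcal R_*^M(p).$$
2. *For every estimator, the following holds for all $p$ in a residual subset of $\mathscr M$:*
$$\limsup_n\ nE_p(T_n-\psi(p))^2\ge\sigma_*^2(p).$$
3. *The functional $\phi^*$ is continuous, and one estimator has it locally uniformly. For every $p\in\mathscr M$ and every $M$, this estimator satisfies*
$$\lim_{\delta\to0}\ \limsup_n\ \sup_{p'\in\mathscr M:\ \|p'-p\|_0<\delta}\mathcal R_n^M(p')=\mathcal R_*^M(p).$$

*Proof.* Write $\ell(w)=\min(M,w^2)$.

*Statement 1.* Take $0\ne s\in\mathcal T_p^0$ and put $\kappa=\langle\varphi_p,s\rangle$. The loss $\ell$ is bounded and Lipschitz. So for each $\tau$, Lemma 4 gives

$$\sup_{p'\in\mathscr U}\mathcal R_n^M(p')\ge\mathbb E\,\mathcal R_n^M(\tilde p_n)=E_{P_{n,\tau}}\,\ell\big(\sqrt n\,(T_n-\psi(p))-\kappa\tau\big)+o(1)$$

for large $n$. We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For experiments satisfying (7), and for any statistics $Y_n$, it states that

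$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{\tau\in I}E_{P_{n,\tau}}\,\ell(Y_n-\kappa\tau)\ge E\,\ell\big(\kappa\xi/\|As\|\big).$$

Take the supremum over $s$, and use the density of $\mathcal T_p^0$ in $\mathcal T_p^*$.

*Statement 2.* For integers $M,N$ and rational $c$, the set

$$\{p\mid\mathcal R_n^M(p)\le c\text{ for all }n\ge N\}$$

is closed. If the asserted inequality fails at $p$, then $p$ belongs to one of these sets with $c<\mathcal R_*^M(p)$. By statement 1, it is not an interior point of that set. The failures are therefore covered by the boundaries of countably many closed sets, and these boundaries are nowhere dense.

*Statement 3.* Write $(\varphi_p,0)=As+\chi$ with $s\in\mathcal T_p^*$ and $\chi\in\mathcal B_p$, so that $\phi_p^*=As$. Let $p_n\to p$, and let $A_n$ be the operator $A$ at $p_n$.

Lemma 2 gives $s_n\in\mathcal T_{p_n}^*$ with $s_n\to s$, and hence $A_ns_n\to As$. The pairs $\chi_p^{F,a}$ are dense in $\mathcal B_p$ and continuous in $p$. So there are $\chi_n\in\mathcal B_{p_n}$ with $\chi_n\to\chi$. Consequently

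$$(\varphi_{p_n},0)=A_ns_n+\chi_n+e_n,\qquad e_n\to0.$$

Projecting onto $A_n\mathcal T_{p_n}^*$ shows that $\phi_{p_n}^*\to\phi_p^*$. Theorem 10 now supplies the estimator. By (3), $\mathcal R_n^M(p_n)\to\mathcal R_*^M(p)$ along every sequence $p_n\to p$, which implies the displayed identity. $\square$

The graph alone decides whether the two bounds agree.

**Corollary 12.** *Under Assumptions 1 and 2, the following hold at every $p\in\mathscr M$.*

1. *$\mathcal T_p^*=\mathcal T_p$ if and only if every linked set $S$ contains a vertex $v$ with $\bar S=\{v\}\cup\mathrm{pa}(v)$. If this condition fails, then $\sigma_*^2(p)>\sigma^2(p)$ for the mean of some continuous function.*
2. *If every vertex but one has a continuous parent, then $\mathcal T_p^*=L_0^2(p)$. In that case (4) reduces to $\phi_p^\circ=\varphi_p$, and $\sigma_*^2(p)$ equals the unrestricted bound (1).*
3. *If every edge is continuous, then only marginal independence can be exploited. That is, $\overline{\mathcal N_p}$ is the closed span of the products $(f-E_pf)(g-E_pg)$, where $f$ and $g$ are continuous functions of two disjoint ancestral sets. A set $S$ is ancestral if $\bar S=S$.*

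*Proof.* *Statement 1.* If $\bar S=\{v\}\cup\mathrm{pa}(v)$, then $v$ is a sink of $S$ and $\mathcal H_S\subset\mathcal H_{\{v\}}$. This proves sufficiency.

Conversely, suppose that $\mathcal H_S\subset\mathcal T_p$ for a linked set $S$, and let $v$ be its last vertex in a topological order. Elements of $\mathcal H_S$ are martingale differences at $v$ for this order. So they are orthogonal to $\mathcal H_{\{u\}}$ for $u\ne v$, and $\mathcal H_S\subset\mathcal H_{\{v\}}$.

Take $0\ne h\in\mathcal H_S$, for instance of the form (5), and suppose that some $w\in\bar S$ lies outside $\{v\}\cup\mathrm{pa}(v)$. No element of $\mathcal H_S$ depends on $z_w$. If $w$ is a sink of $S$, then $h=E_wh=0$. If it is not, then $h\,g(z_w)$ belongs to $\mathcal H_S$ and depends on $z_w$, for any nonconstant continuous $g$. Both cases are impossible.

If the two spaces differ, take $0\ne g_0\in\mathcal T_p^*$ orthogonal to $\mathcal T_p$. Let $\psi$ be the mean of a continuous $g$. As $g\to g_0$ in $L^2$, we have $\sigma^2(p)\to0$, while $\sigma_*^2(p)\ge\langle g,g_0\rangle^2/\|Ag_0\|^2$ stays away from zero.

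*Statement 2.* Following continuous parents backward always leads to the exceptional vertex. So every nonempty ancestral set is linked, and all reachable sets are ancestral. For any $s\in L_0^2(p)$, the family $s_S=E_p[s\mid z_S]$ is then compatible. Lemma 8 gives $s\in\mathcal T_p^*$.

*Statement 3.* Disjoint ancestral sets are independent. So $\mathrm{Cov}(f,g)$ is a moment restriction, and its gradient is the stated product.

Conversely, let $s\in L_0^2(p)$ be orthogonal to all such products. Then

$$E_p[s\mid z_{S\cup S'}]=E_p[s\mid z_S]+E_p[s\mid z_{S'}]$$

for disjoint ancestral sets $S$ and $S'$. Since every edge is continuous, all reachable sets are ancestral. Hence $s_S=E_p[s\mid z_S]$ is compatible, and $s\in\mathcal T_p^*$. Theorem 9 completes the proof. $\square$

We close with three examples, still under Assumptions 1 and 2.

**Example 1: multi-view classification.** Let a discrete label $y$ be the only parent of each view $x_1,\dots,x_k$. There is no continuous edge, so $\sigma_*^2=\sigma^2$. The classical bound is attained at every distribution, even if the densities of the views are only continuous.

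**Example 2: multi-view regression.** Take the same graph with a continuous label. By statement 2 of Corollary 12, the graph gives no gain over (1). If $E_p[\varphi_p\mid x]=0$, as for a correctly specified conditional likelihood, then $\sigma_*^2(p)$ is just the supervised variance.

The classical calculation can be far from this. Take two views, with all three variables in $[0,1]$. Let $\psi$ be the least squares slope, with an intercept, of $y$ on $w=(x_1-\frac12)(x_2-\frac12)$. At the uniform density,

$$\varphi_p=144\,w\,(y-\tfrac12).$$

This is orthogonal to every function of $(x_1,y)$, of $(x_2,y)$ or of $(x_1,x_2)$. Hence $\sigma^2(p)=0$, while $\sigma_*^2(p)=12$.

The bound $\sigma^2$ is at most the squared norm of the projection of $\varphi_p$ onto $\mathcal T_p$, which is continuous in $p$. The bound $\sigma_*^2$ is continuous too. So $\sigma_*^2$ exceeds any given multiple of $\sigma^2$ on a whole open set of distributions.

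**Example 3: a usable restriction of another kind.** Take a chain $a\to b\to c\to y$ with $a,b,c$ discrete, and add a continuous $w$ with $w\to b$ and $w\to y$. On $\mathscr M$,

$$\sum_bp(b\mid a)\,p(w,y\mid a,b,c)=q_w(w)\,q_y(y\mid c,w),$$

so the left side does not depend on $a$. Integrating against continuous functions of $(w,y)$ gives moment restrictions, which Theorem 10 can use. This is the constraint of Verma and Pearl (1990) for a hidden confounder. It arises here although $w$ is observed.

## 6 Conclusion

We determined the continuous influence functionals that have an estimator, for every Bayesian network with positive densities of low smoothness on finite sets and cubes, proportional sample sizes, and a parameter satisfying Assumption 2. They are the gradients for the enlarged tangent space. The corresponding variance bound is minimax over small fixed neighborhoods and is attained everywhere. So the step from one influence function to an influence functional, raised in the source paper, can change the efficiency bound itself.

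Three matters remain open. We do not claim that the threshold in Assumption 1 is sharp, and we do not determine the bound above it. For discontinuous functionals we give only a necessary condition. The construction in Theorem 10 is asymptotic and comes with no finite-sample guarantee.
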